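# A Short Convergence Proof for the Shifted Power Method over Unit Spheres under Blockwise Strict Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of S. Wang's convergence theorem for the shifted power method on a product of unit spheres. From a feasible initial point, and for positive shifts that make the objective strictly convex in each block, the objective increases strictly until termination, the steps tend to zero, and all final points and accumulation points are KKT points. The proof consists of one inequality and one passage to the limit, and it needs no lower bound on the gradients. Separately, we obtain the same conclusions without convexity when every shift exceeds the Frobenius norm of the tensor.

**Keywords:** shifted power method, polynomial optimization, strict convexity, KKT point

**AMS subject classification:** 65K10, 15A69, 90C26

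## 1. Introduction

Optimizing a polynomial over unit spheres is the common form of several tensor problems, including best rank-1 approximation (de Lathauwer *et al.* 2000, Kofidis & Regalia 2002) and the computation of extremal Z- and M-eigenvalues (Kolda & Mayo 2011, Y. Wang *et al.* 2009). The problem treated here is

$$\begin{aligned}\max\quad & f(\mathbf x)=\mathcal A\mathbf x_1^{d_1}\mathbf x_2^{d_2}\cdots\mathbf x_s^{d_s}\\ \text{s.t.}\quad & \|\mathbf x_i\|=1,\ \mathbf x_i\in\mathbb R^{n_i},\quad i=1,\dots,s,\end{aligned}\tag{1.1}$$

where the real tensor $\mathcal A$ is symmetric within each of $s$ index blocks of sizes $d_1,\dots,d_s\ge1$. S. Wang (2015, Theorem 3.1) gave a convergence theorem for a cyclic shifted power method for (1.1), assuming that the shifted objective is strictly convex in each block.

Methods of this kind are commonly analyzed in one of two ways. Both start from the fact that a normalized gradient step cannot decrease a convex function on the sphere (Kofidis & Regalia 2002, Regalia & Kofidis 2003).

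The first way is quantitative. One bounds the gradient away from zero, uses this bound to control the step by the gain in the objective, and then passes to the limit in the normalized update. This is the route of S. Wang (2015). For one block, see also Journée *et al.* (2010, Theorem 4).

The second way is topological. One shows that the update is a continuous, strictly monotone map and invokes the theory of Zangwill (1969) and Meyer (1976). Tenenhaus *et al.* (2017) treat blockwise convex functions in this way, and theirs is the closest argument to ours that we know. It requires each linearized subproblem to have a unique solution (see also Girka *et al.* 2023, Section 3.5). On a sphere, this again means that the gradient must not vanish.

We observe that this requirement can be dropped from the proof of Wang's theorem, together with all the work that depends on it. When the denominator of the update is cleared, the update becomes an equation that survives passage to the limit. Strict convexity gives strict ascent for every nonconstant step satisfying that equation, even where the gradient is zero. The contributions are the following.

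1. We prove Wang's theorem without a gradient bound, a step-length estimate, the equality case of the Cauchy–Schwarz inequality, continuity of the update map, or a general convergence theorem.
2. As a supplement, which the first proof does not use, we show that convexity can be replaced by the condition that each shift exceeds the Frobenius norm of $\mathcal A$.

The tools of the first proof are classical. The ascent inequality is that of Kofidis and Regalia, and taking limits of consecutive pairs of iterates is the idea behind the theorems of Zangwill and Meyer. Nonunique updates are also allowed by Felzenszwalb *et al.* (2021), for the squared norm in one block. Like Wang's theorem, our results concern accumulation points. For convergence of the whole sequence under a different convexity assumption, see K. Wang *et al.* (2025, Theorem 4.1).

Section 2 fixes the notation. Section 3 states the method and gives the proofs.

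## 2. Preliminaries and Notations

Let $\Gamma_n$ and $\Sigma_n$ be the closed unit ball and the unit sphere of $\mathbb R^n$, and put $\Sigma=\Sigma_{n_1}\times\cdots\times\Sigma_{n_s}$. We write $\mathbf x=(\mathbf x_1,\dots,\mathbf x_s)$, and $\nabla_i$ for the gradient with respect to $\mathbf x_i$.

For vectors and tensors alike, $\langle\cdot,\cdot\rangle$ is the sum of the products of corresponding entries, and $\|\cdot\|$ is the associated (Frobenius) norm. In (1.1), each index in the $i$-th block of $\mathcal A$ is contracted with $\mathbf x_i$. Leaving one such index free gives a vector, and by symmetry

$$\nabla_i f(\mathbf x)=d_i\,\mathcal A\mathbf x_1^{d_1}\cdots\mathbf x_i^{d_i-1}\cdots\mathbf x_s^{d_s}.$$

We use the tangent inequality for a polynomial $h$ that is strictly convex on $\Gamma_n$:

$$h(\mathbf v)-h(\mathbf u)>\langle\nabla h(\mathbf u),\mathbf v-\mathbf u\rangle\qquad\text{for distinct }\mathbf u,\mathbf v\in\Gamma_n.\tag{2.1}$$

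## 3. Algorithm and Convergence

Given shifts $\alpha_1,\dots,\alpha_s>0$, define

$$g(\mathbf x)=f(\mathbf x)+\sum_{i=1}^s\alpha_i\|\mathbf x_i\|^2,\qquad F_i(\mathbf x)=\mathcal A\mathbf x_1^{d_1}\cdots\mathbf x_i^{d_i-1}\cdots\mathbf x_s^{d_s}+\alpha_i\mathbf x_i .$$

A point $\mathbf x\in\Sigma$ is a KKT point of (1.1), and of the corresponding minimization problem, if each $\nabla_i f(\mathbf x)$ is a multiple of $\mathbf x_i$. Equivalently, each $F_i(\mathbf x)$ is a multiple of $\mathbf x_i$.

We call $g$ *strictly convex in each block* if it is strictly convex in $\mathbf x_i\in\Gamma_{n_i}$ for each $i$, whenever the other blocks are fixed unit vectors.

**Algorithm 3.1** (S. Wang 2015, with tolerance $\varepsilon=0$).

**Input:** the tensor $\mathcal A$, shifts $\alpha_1,\dots,\alpha_s>0$, and $\mathbf x^{(0)}\in\Sigma$.

**Iterative Step:** For $k=0,1,\dots$, compute for $i=1,\dots,s$ in turn

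$$\hat{\mathbf x}_i=F_i\big(\mathbf x_1^{(k+1)},\dots,\mathbf x_{i-1}^{(k+1)},\mathbf x_i^{(k)},\dots,\mathbf x_s^{(k)}\big),\qquad \mathbf x_i^{(k+1)}=\hat{\mathbf x}_i/\|\hat{\mathbf x}_i\|.$$

Stop if $f(\mathbf x^{(k+1)})=f(\mathbf x^{(k)})$.

If $\hat{\mathbf x}_i=0$, the original update is undefined, and we allow $\mathbf x_i^{(k+1)}$ to be any unit vector.

For $\mathbf x,\mathbf y\in\Sigma$, put $\mathbf z^i=(\mathbf y_1,\dots,\mathbf y_i,\mathbf x_{i+1},\dots,\mathbf x_s)$, so that $\mathbf z^0=\mathbf x$ and $\mathbf z^s=\mathbf y$. Call the pair $(\mathbf x,\mathbf y)$ a *sweep* if

$$F_i(\mathbf z^{i-1})=\|F_i(\mathbf z^{i-1})\|\,\mathbf y_i,\qquad i=1,\dots,s.\tag{3.1}$$

Consecutive iterates form a sweep. Both sides of (3.1) are continuous, so a limit of sweeps is a sweep. If $(\mathbf x,\mathbf x)$ is a sweep, then (3.1) shows that $\mathbf x$ is a KKT point.

**Lemma 3.1.** *If $g$ is strictly convex in each block, then $f(\mathbf y)>f(\mathbf x)$ for every sweep $(\mathbf x,\mathbf y)$ with $\mathbf y\ne\mathbf x$.*

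*Proof.* Let $h_i=f/d_i+\alpha_i\|\mathbf x_i\|^2/2$, so that $\nabla_ih_i=F_i$. With the other blocks fixed on their spheres, $h_i$ is strictly convex in $\mathbf x_i\in\Gamma_{n_i}$. Indeed, if $d_i=1$ then $f$ is linear in $\mathbf x_i$, and if $d_i\ge2$ then $h_i$ differs by a constant from $g/d_i+(\frac12-\frac1{d_i})\alpha_i\|\mathbf x_i\|^2$.

If $\mathbf y_i\neq\mathbf x_i$, then (2.1), (3.1) and $\|\mathbf x_i\|=\|\mathbf y_i\|=1$ give

$$\begin{aligned}\frac{f(\mathbf z^i)-f(\mathbf z^{i-1})}{d_i}=h_i(\mathbf z^i)-h_i(\mathbf z^{i-1})&>\langle F_i(\mathbf z^{i-1}),\mathbf y_i-\mathbf x_i\rangle\\&=\|F_i(\mathbf z^{i-1})\|\,\big(1-\langle\mathbf y_i,\mathbf x_i\rangle\big)\ge0 .\end{aligned}$$

If $\mathbf y_i=\mathbf x_i$, then $\mathbf z^i=\mathbf z^{i-1}$. Hence $f(\mathbf z^0)\le\dots\le f(\mathbf z^s)$, and at least one inequality is strict. $\square$

**Theorem 3.1** (S. Wang 2015). *Suppose that $g$ is strictly convex in each block. Then Algorithm 3.1 has the following properties.*

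*(1) The value $g(\mathbf x^{(k)})$ increases strictly at every iteration except a terminating one, which repeats the preceding point.*

*(2) If the algorithm stops, it stops at a KKT point of (1.1). Otherwise $\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|\to0$, and every accumulation point of $\{\mathbf x^{(k)}\}$ is a KKT point of (1.1).*

*Proof.* Since $g-f$ is constant on $\Sigma$, Lemma 3.1 gives (1). A terminating iteration is therefore a sweep $(\mathbf x,\mathbf x)$, and its point $\mathbf x$ is a KKT point.

If the algorithm does not stop, the bounded increasing sequence $f(\mathbf x^{(k)})$ converges. By compactness, every subsequence of the pairs $(\mathbf x^{(k)},\mathbf x^{(k+1)})$ has a further subsequence with a limit $(\mathbf x,\mathbf y)$. This limit is a sweep with $f(\mathbf x)=f(\mathbf y)$. By Lemma 3.1, $\mathbf y=\mathbf x$, and so $\mathbf x$ is a KKT point. Thus no subsequence of the steps stays bounded away from zero, and no subsequence of the iterates converges to a non-KKT point. $\square$

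**Remark 3.1.** We record how this statement relates to the original one.

(a) The proof in S. Wang (2015) normalizes $\nabla_i g$, while the algorithm printed there normalizes $F_i$. These updates agree when $d_i=2$ but differ in general. Our proof covers both: for the former, replace $F_i$ by $\nabla_i g/d_i$ and $h_i$ by $g/d_i$.

(b) Feasibility of $\mathbf x^{(0)}$ is implicit in the original theorem, since (1) fails for $\mathcal A=0$ and $\|\mathbf x_i^{(0)}\|=2$. An infeasible start still gives $\mathbf x^{(1)}\in\Sigma$, and the theorem applies to the run from that point.

(c) Under the hypothesis of the theorem, $\hat{\mathbf x}_i$ never vanishes when $d_i\ge2$. The strictly convex function $h_i$ has at most one critical point in $\Gamma_{n_i}$, and the origin is one. When $d_i=1$, it can vanish: take $s=1$, a unit vector $\mathbf e$, $f(\mathbf x)=\alpha_1\langle\mathbf e,\mathbf x\rangle$ and $\mathbf x=-\mathbf e$. So the hypothesis alone does not give a positive lower bound for $\|F_i\|$ on $\Sigma$.

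We turn to the separate question of choosing the shifts. S. Wang (2015, proof of Lemma 3.1) proposes any $\alpha_i>\sum|\mathcal A_{j_1\cdots j_d}|$, the sum being over all entries. This does not ensure convexity. For example, with $s=n_1=1$, $f(x)=x^3$ and $\alpha_1=2$, we have $g''(-1)=-2$. The proposed range is nevertheless valid for Algorithm 3.1, by the following result and the inequality $\|\mathcal A\|\le\sum|\mathcal A_{j_1\cdots j_d}|$.

**Proposition 3.1.** *If $\alpha_i>\|\mathcal A\|$ for all $i$, then every sweep satisfies*

$$f(\mathbf y)-f(\mathbf x)\ge\sum_{i=1}^s d_i\,(\alpha_i-\|\mathcal A\|)\,\|\mathbf y_i-\mathbf x_i\|^2,$$

*and conclusions (1) and (2) of Theorem 3.1 hold for Algorithm 3.1 without a convexity assumption.*

*Proof.* Fix $i$, and write $m=d_i$, $\mathbf u=\mathbf x_i$, $\mathbf v=\mathbf y_i$ and $c=\langle\mathbf u,\mathbf v\rangle$. Contracting $\mathcal A$ with the other blocks of $\mathbf z^{i-1}$ gives a symmetric tensor $\mathcal B$ of order $m$, and $\|\mathcal B\|\le\|\mathcal A\|$ by the Cauchy–Schwarz inequality. Equation (3.1) reads $\mathcal B\mathbf u^{m-1}+\alpha_i\mathbf u=r\mathbf v$ with $r\ge0$. Hence $rc=\mathcal B\mathbf u^m+\alpha_i>0$, and so $0<c\le1$.

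Let $\mathcal U$ and $\mathcal V$ be the $m$-fold outer products of $\mathbf u$ and of $\mathbf v$. Let $\mathcal W$ be the sum of the $m$ tensors obtained from $\mathcal U$ by replacing one factor with $\mathbf w=\mathbf v-c\mathbf u$. Since $\mathbf w\perp\mathbf u$ and $\langle\mathbf w,\mathbf v\rangle=\|\mathbf w\|^2=1-c^2$, we have

$$\langle\mathcal U,\mathcal V\rangle=c^m,\quad\langle\mathcal U,\mathcal W\rangle=0,\quad\langle\mathcal V,\mathcal W\rangle=mc^{m-1}(1-c^2),\quad\|\mathcal W\|^2=m(1-c^2).$$

Put $\tau=m\|\mathbf v-\mathbf u\|^2=2m(1-c)$ and $\mathcal T=\mathcal V-\mathcal U-\mathcal W+\tau\,\mathcal U$. Expanding, and applying $1-c^m\le m(1-c)$ to the first term, we get

$$\begin{aligned}\|\mathcal T\|^2-\tau^2&=2(1-c^m)+m(1-c^2)(1-2c^{m-1})-2\tau(1-c^m)\\&\le m(1-c)\big[2+(1+c)(1-2c^{m-1})-4(1-c^m)\big]\\&=-m(1-c)^2(1+2c^{m-1})\le0 .\end{aligned}$$

Moreover, since $1+c\ge2c$,

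$$\langle\mathcal B,\mathcal W\rangle=m\langle r\mathbf v-\alpha_i\mathbf u,\mathbf w\rangle=mr(1-c^2)\ge\tau rc=\tau(\mathcal B\mathbf u^m+\alpha_i).$$

Therefore

$$f(\mathbf z^i)-f(\mathbf z^{i-1})=\langle\mathcal B,\mathcal T\rangle+\langle\mathcal B,\mathcal W\rangle-\tau\,\mathcal B\mathbf u^m\ge\tau(\alpha_i-\|\mathcal A\|).$$

Summing over $i$ proves the inequality. It implies the conclusion of Lemma 3.1, and the proof of Theorem 3.1 uses convexity only through that conclusion. $\square$

For comparison, K. Wang *et al.* (2025) give $d_i-1$ times the spectral norm of $\mathcal A$ as a sufficient shift, extending the one-block bound of Kolda & Mayo (2011). Neither that threshold nor $\|\mathcal A\|$ is always the smaller, but $\|\mathcal A\|$ has no degree factor and is computed directly from the entries.

## 4. Conclusion

Under blockwise strict convexity, Wang's theorem follows from the strict tangent inequality and a single compactness argument, once the update is written without its denominator. The compactness argument uses only strict ascent along sweeps, so it also applies without convexity when every shift exceeds the Frobenius norm of the tensor.
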